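# A Weyl Law for the Largest Approximately Koopman-Invariant Subspace of a Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a large dictionary can be kept when its span is pruned to a subspace that is Koopman invariant up to relative error $\epsilon$. We consider smooth diffeomorphisms of closed manifolds, uniform sampling in the limit of infinite data, and Fourier-type dictionaries. We assume that almost every wave packet eventually leaves the frequency range of the dictionary. As the dictionary grows, the largest fraction that can be kept converges, for all but countably many $\epsilon$, to a positive limit determined by the linearized dynamics. For volume-preserving systems, we solve a mean-square version of the problem in closed form for an infinite sequence of penalty weights. For transitive Anosov systems, we find the decay of the fraction as $\epsilon\to0$. It has order $\epsilon^{-1}e^{-\pi h/\epsilon}$ if the sampling volume is preserved, and equals $\epsilon^{\gamma+o(1)}$ if some periodic orbit changes volume. Both $h$ and $\gamma$ are read from one pressure function. In contrast, repeatedly discarding all directions that violate the tolerance keeps a vanishing fraction of the dictionary.

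## I. Introduction

A linear model built on a dictionary of observables is accurate when the span of the dictionary is nearly invariant under the Koopman operator. Standard dictionaries seldom have this property. One remedy is to take a large dictionary and prune it until a prescribed accuracy is reached. The value of this remedy depends on how much is left. A small output could reflect a poor pruning rule, a poor dictionary, or an obstruction in the dynamics, and distinguishing these requires knowing the optimum.

*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) [6] approximates the compression of the Koopman operator to a dictionary. Its convergence is studied in [7], [8]. Haseli and Cortés find the maximal invariant subspace of a dictionary by Symmetric Subspace Decomposition (SSD) [2] and its parallel version P-SSD [1]. In [1], they suggest enlarging a dictionary and then pruning it. Their approximate algorithm keeps 4 of 45 dimensions for the Van der Pol oscillator and 2 of 84 for the Lorenz system.

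Later methods enforce a tolerance or prune by principal angles [3]–[5]. Shah and Cortés [4, Problem 3.1] ask for the largest subspace that meets a tolerance, and give algorithms that need not attain it. Hauser and Hölz [9] use entropy to bound from below the size of a dictionary that predicts over a long horizon. To our knowledge, the asymptotic size of the optimal pruned subspace has not been determined.

We borrow several ideas. The view of composition operators as transporting wave packets follows [10], and escaping packets are known to produce nilpotent structure in open quantum maps [11]. Section V uses Berg's technique [12]. The approximate eigenvectors in Section VI are of the type studied in [13]. The upper bound there is related to the use of Sylvester operators in [14]. Lemma IV.2 is a tool in the spirit of the theory of quasitriangular operators [15].

*Statement of Contributions:* We work with a smooth diffeomorphism of a closed manifold and the $L^2$ norm of the volume. We assume a Fourier-type dictionary and an escape condition (Assumptions III.1 and III.2). Under these hypotheses, we prove the following.

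1. The optimal retained fraction has a positive limit for all but countably many tolerances $\epsilon$. The limit depends only on how long wave packets stay in the dictionary and how their norms change meanwhile (Theorem IV.4). The multi-vector pruning of [4] retains a vanishing fraction (Proposition IV.5).
2. For volume-preserving systems, we obtain explicit bounds on this limit. We also find the exact optimum of a mean-square trade-off, for an infinite sequence of penalty weights (Theorem V.2).
3. For general systems, we bound the fraction on both sides in terms of volume distortion along orbits (Theorem VI.2). If escape is exponentially fast, the fraction is at most $\epsilon^{2-o(1)}$, and the exponent 2 cannot be improved.
4. For transitive Anosov systems, the fraction has order $\epsilon^{-1}e^{-\pi h/\epsilon}$ if the volume is preserved. It equals $\epsilon^{\gamma+o(1)}$ if some periodic orbit changes volume. The constants $h$ and $\gamma$ are explicit (Theorem VII.1).

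*Notation:* Hilbert spaces are complex, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. A contraction is an operator of norm at most one. We write $a\asymp b$ if $a/b$ lies between positive constants, and $a_+=\max(a,0)$. Constants $c,C>0$ may change between occurrences.

## II. Preliminaries

This section recalls the measure of accuracy and the semiclassical facts that we use.

### Koopman Operator and Invariance Proximity

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n$, with normalized volume $\mu$. Consider $x^+=T(x)$, where $T$ is a $C^\infty$ diffeomorphism. The Koopman operator on $L^2(\mu)$ is $Kf=f\circ T$. Put
$$F=T^{-1},\qquad w=|\det dF|^{1/2},\qquad \omega=\max_{\mathcal M}\max(w,1/w).$$
Since $\|Kf\|=\|wf\|$, we have $K=Uw$ with $U$ unitary.

More generally, a *pair* $(\mathcal P,K)$ is a finite-dimensional subspace of a Hilbert space, together with a linear map from $\mathcal P$ into that space satisfying $\omega^{-1}\|f\|\le\|Kf\|\le\omega\|f\|$. The *invariance proximity* [3], [4] of $\mathcal S\subseteq\mathcal P$ is
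$$\delta(\mathcal S)=\max_{0\ne f\in\mathcal S}\frac{\|Kf-P_{\mathcal S}Kf\|}{\|Kf\|},\qquad \delta(\{0\})=0.$$
This is the worst relative one-step error of EDMD on $\mathcal S$. It equals the sine of the largest of the principal angles $\theta_i(\mathcal S)$ between $\mathcal S$ and $K\mathcal S$. In an orthogonal sum of pairs, $\delta(\bigoplus\mathcal S_i)=\max\delta(\mathcal S_i)$. We define
$$d(\mathcal P,\epsilon)=\max\{\dim\mathcal S:\mathcal S\subseteq\mathcal P,\ \delta(\mathcal S)\le\epsilon\}.$$

### Semiclassical Symbols

Composition with $T$ moves a wave packet with position $x$ and frequency $\xi$ to
$$\kappa(x,\xi)=\big(F(x),\,dF(x)^{-\top}\xi\big).$$
The map $\kappa$ preserves the Liouville measure $|\cdot|$ on $T^*\mathcal M$.

Let $\mathrm{Op}$ be a quantization with semiclassical parameter $1/R$, where $R\in\mathbb N$ tends to infinity. For a family of operators indexed by $R$, put $\|X\|_R=(2\pi/R)^{n/2}\|X\|_{\mathrm{HS}}$. The family is *negligible* if $\|X\|_R\to0$.

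We use the following standard facts [16, Chs. 9 and 14]. Let $a,a'\in C_c^\infty(T^*\mathcal M)$ and $f\in C^\infty(\mathcal M)$. Then $\mathrm{Op}(a)$ is uniformly bounded and $\|\mathrm{Op}(a)\|_R\to\|a\|_{L^2}$. Up to negligible families,
$$\mathrm{Op}(a)\mathrm{Op}(a')=\mathrm{Op}(aa'),\qquad \mathrm{Op}(a)^*=\mathrm{Op}(\bar a),$$
$$f\,\mathrm{Op}(a)=\mathrm{Op}(fa),\qquad U^{-1}\mathrm{Op}(a)U=\mathrm{Op}(a\circ\kappa).$$

A uniformly bounded family $X$ *has symbol* $a\in L^2\cap L^\infty$ if $\limsup_R\|X-\mathrm{Op}(a_j)\|_R\to0$ for some, and hence every, sequence $a_j\in C_c^\infty$ converging to $a$ in $L^2$. In that case $\|X\|_R\to\|a\|_{L^2}$.

**Lemma II.1** *(Rules for Symbols):* Let $X,Y$ have symbols $a,a'$.

(a) The families $X+Y$, $XY$, $X^*$, $fX$ and $U^{-j}XU^j$ have symbols $a+a'$, $aa'$, $\bar a$, $fa$ and $a\circ\kappa^j$. If $a,a'$ vanish outside $B,B'$ and $\kappa^iB\cap\kappa^jB'=\emptyset$, then $(U^iX)^*U^jY$ is negligible.

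(b) If $|a|\le c<c'$, then $\|Xg\|\le c'\|g\|$ on a subspace of codimension $o(R^n)$.

(c) If $X$ is Hermitian, $a=1_B$ and $0<c<1$, then the spectral projection of $X$ for $[c,\infty)$ has symbol $1_B$. Orthogonal projections with symbol $1_B$ have rank $(|B|+o(1))(R/2\pi)^n$.

(d) For every Borel set $B$ of finite measure, some family of orthogonal projections has symbol $1_B$.

*Proof:* (a) For products, write
$$XY-\mathrm{Op}(a_i)\mathrm{Op}(a'_j)=(X-\mathrm{Op}(a_i))Y+\mathrm{Op}(a_i)(Y-\mathrm{Op}(a'_j)),$$
and let $R$, $j$, $i$ tend to infinity in that order. The other rules follow directly by approximation. For the last claim, $(U^iX^*U^{-i})(U^jYU^{-j})$ has symbol zero.

(b) The family $(X^*X)^j$ has symbol $|a|^{2j}$. So the number of singular values above $c'$, multiplied by $(2\pi/R)^n$, has upper limit at most $c'^{-4j}\int|a|^{4j}$. Let $j\to\infty$.

(c) The family $X^2-X$ is negligible, and $|1_{[c,\infty)}(t)-t|\le|t^2-t|/\min(c,1-c)$ for real $t$. The rank of an orthogonal projection is its squared Hilbert–Schmidt norm.

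(d) Take $a_j\to1_B$ with $0\le a_j\le1$. Let $Q_j$ be the spectral projection for $[1/2,\infty)$ of the Hermitian part of $\mathrm{Op}(a_j)$. As in (c), $\limsup_R\|Q_j-\mathrm{Op}(a_j)\|_R\le2\|a_j^2-a_j\|_{L^2}\to0$. Let $j$ grow sufficiently slowly with $R$. ∎

## III. Problem Setup

Let $\mathcal P_R\subset L^2(\mu)$ be the span of a dictionary of resolution $R$. Denote its dimension by $N_R$ and its orthogonal projection by $P_R$. The next two assumptions are in force throughout.

**Assumption III.1** *(Fourier-Type Dictionary):* The family $P_R$ has symbol $1_\Omega$, where $\Omega\subset T^*\mathcal M$ is a bounded Borel set containing a neighborhood of the zero section. □

This holds with $\Omega=\{|\xi|\le1\}$ for the Laplace eigenfunctions with eigenvalue at most $R^2$. Indeed, $\chi(-\Delta/R^2)$ has symbol $\chi(|\xi|^2)$ for smooth cutoffs $\chi$, and Weyl's eigenvalue count controls the passage to a sharp cutoff [16, Ch. 14]. The same argument covers monomials of degree at most $R$ on a sphere. It also covers trigonometric polynomials on a torus with frequencies in $R$ times a symmetric convex body.

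Normalize the Liouville measure by $\mathrm{vol}(B)=|B|/|\Omega|$, and define the *survival function*
$$s(\ell)=\mathrm{vol}\{z:\ z,\kappa z,\dots,\kappa^{\ell-1}z\in\Omega\}.$$
It is positive for every $\ell$, because $\kappa$ preserves the zero section.

**Assumption III.2** *(Escape):* $s(\ell)\to0$ as $\ell\to\infty$. □

This excludes isometries. We verify it below for transitive Anosov systems and for our other examples.

*Problem Statement:* For $\epsilon\in(0,1)$, we seek to determine
$$\Phi^-(\epsilon)=\liminf_{R\to\infty}\frac{d(\mathcal P_R,\epsilon)}{N_R},\qquad \Phi^+(\epsilon)=\limsup_{R\to\infty}\frac{d(\mathcal P_R,\epsilon)}{N_R}.$$

The proximity $\delta$ depends only on the forms $\langle f,g\rangle$, $\langle Kf,g\rangle$ and $\langle Kf,Kg\rangle$. For fixed $R$, their empirical versions converge almost surely under independent sampling from $\mu$. Thus $\Phi^\pm$ describe the best output of any pruning method in the limit of infinite data.

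## IV. The Weyl Law

In this section, we show that a large dictionary is essentially an orthogonal sum of short weighted shifts, and deduce that the optimal fraction converges.

### A. Imposing Few Constraints on an Approximately Invariant Subspace

Symbols describe operators only outside subspaces of dimension $o(N_R)$. Since deleting a single direction can destroy approximate invariance, we need a way to restore it.

**Lemma IV.1** *(Approximate Eigenspaces):* Let $A$ be a contraction on $\mathbb C^d$ and let $0<\tau\le1$. For some $z\in\mathbb C$, we have $\|(A-z)f\|\le\tau\|f\|$ on a subspace of dimension at least $\tau^2d/16$.

*Proof:* Put $\hbar=\tau^2/2$. Consider the Bargmann space [17] of entire functions $G:\mathbb C\to\mathbb C^d$ that are square integrable for the density $(\pi\hbar)^{-1}e^{-|z|^2/\hbar}$. The monomials $z^j$ are orthogonal, with squared norms $j!\hbar^j$. Expanding in them gives, for $G$ of exponential type,
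$$|G(z)|^2\le e^{|z|^2/\hbar}\|G\|^2,\qquad \|\hbar G'-\bar zG\|^2=\hbar\|G\|^2.$$

Let $G_1,\dots,G_d$ be an orthonormal basis of $\{e^{zA/\hbar}f:f\in\mathbb C^d\}$, so that $\hbar G_i'=AG_i$. Set
$$\Gamma(z)=e^{-|z|^2/\hbar}\sum_iG_i(z)G_i(z)^*,\qquad D(z)=(A-\bar z)^*(A-\bar z).$$
Then $0\le\Gamma\le I$. Integration over the plane gives $\int\operatorname{tr}\Gamma=\pi\hbar d$ and $\int\operatorname{tr}(D\Gamma)=\pi\hbar^2d$.

Let $\Pi(z)$ be the spectral projection of $D(z)$ for $[0,\tau^2]$. Since $I-\Pi\le D/\tau^2$,
$$\int\operatorname{rank}\Pi\ \ge\ \int\operatorname{tr}(\Pi\Gamma)\ \ge\ \pi\hbar d/2.$$
As $\Pi(z)=0$ for $|z|>2$, its rank is at least $\hbar d/8$ at some point. ∎

**Lemma IV.2** *(Restoring Approximate Invariance):* For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $A$ be a contraction on a space $\mathcal S$ of dimension at most $N$, and let $\mathcal G\subseteq\mathcal S$ have codimension at most $c_\eta N$. Then some $\mathcal S'\subseteq\mathcal G$ satisfies
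$$\dim\mathcal S'\ge\dim\mathcal S-\eta N,\qquad \|(I-P_{\mathcal S'})AP_{\mathcal S'}\|\le\eta.$$

*Proof:* Put $\Lambda=32/\eta^3$, $\tau_j=(\eta/2)e^{\Lambda(j/N-1)}$ and $c_\eta=\eta\tau_0^2/32$. We construct orthonormal vectors $u_j\in\mathcal G$ and vectors $r_j\in\mathcal S$ such that
$$\|r_j\|\le\tau_j,\qquad Au_j-r_j\in\operatorname{span}\{u_1,\dots,u_j\},\qquad E_j:=\sum_{i\le j}r_ir_i^*\le\eta^2I.$$

Suppose that $j-1$ steps are complete. Let $\mathcal W$ be the orthogonal complement of $u_1,\dots,u_{j-1}$ in $\mathcal S$, and stop if $\dim\mathcal W\le\eta N$. Otherwise $j\le N$, and we apply Lemma IV.1 to the compression of $A$ to $\mathcal W$. This gives $z$ and a subspace of $\mathcal W$, of dimension greater than $\eta\tau_j^2N/16$, on which $r(u)=P_{\mathcal W}(A-z)u$ satisfies $\|r(u)\|\le\tau_j\|u\|$.

Let $\mathcal H$ be the spectral subspace of $E_{j-1}$ for eigenvalues above $\eta^2/2$. Then
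$$\dim\mathcal H\le\frac2{\eta^2}\sum_{i<j}\tau_i^2\le\frac{\tau_j^2N}{\Lambda\eta^2}=\frac{\eta\tau_j^2N}{32}.$$
The requirements $u\in\mathcal G$ and $r(u)\perp\mathcal H$ therefore impose at most $\eta\tau_j^2N/16$ linear conditions. Choose a unit solution $u_j$ and put $r_j=r(u_j)$. The operator $E_j$ agrees with $E_{j-1}$ on $\mathcal H$. On $\mathcal H^\perp$ it is at most $\eta^2/2+\tau_j^2\le\eta^2$. This completes the step.

Let $\mathcal S'$ be the span of all the $u_j$. Then $(I-P_{\mathcal S'})AP_{\mathcal S'}=(I-P_{\mathcal S'})\sum_jr_ju_j^*$, which has norm at most $\eta$. ∎

### B. Decomposition into Chains

The *chain* with weights $w_1,\dots,w_L\in[\omega^{-1},\omega]$ is the pair formed by $\mathbb C^L\subset\mathbb C^{L+1}$ and the map $e_t\mapsto w_te_{t+1}$. Define
$$\Omega_L=\{z:\ \kappa^{-1}z\notin\Omega,\ \ z,\dots,\kappa^{L-1}z\in\Omega,\ \ \kappa^Lz\notin\Omega\},\qquad \nu_L=\mathrm{vol}(\Omega_L).$$
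By Assumption III.2 and the invariance of $\mathrm{vol}$, almost every point leaves $\Omega$ in both time directions. So the sets $\kappa^t\Omega_L$, $0\le t<L$, partition $\Omega$ up to a null set. Consequently,
$$s(\ell)=\sum_L(L-\ell+1)_+\nu_L,\qquad \sum_LL\nu_L=1,\qquad\sum_{L\ge\ell}L\nu_L\le\ell s(\ell).\tag{1}$$
To $(x,\xi)\in\Omega_L$ we attach the chain with weights $w_t=w(F^{t-1}x)$. The *chain law* $\nu$ is the image of $\mathrm{vol}$ on $\bigcup_L\Omega_L$ under this map.

For $k\in\mathbb N$, discard the chains longer than $k$ and round each $\log w_t$ toward zero to a multiple of $1/k$. This splits $\bigcup_{L\le k}\Omega_L$ into finitely many sets $B$, according to the rounded weights $w^B$. Let $(\mathcal C_k(N),K')$ be the orthogonal sum, over all $B$, of $\lfloor N\,\mathrm{vol}(B)\rfloor$ copies of the chain $w^B$.

The pair $\mathcal C_k(N+N')$ has $\mathcal C_k(N)\oplus\mathcal C_k(N')$ as a summand. By superadditivity, the limit
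$$\Phi_k(\epsilon)=\lim_{N\to\infty}d(\mathcal C_k(N),\epsilon)/N$$
exists. It depends only on $\nu$, $k$ and $\epsilon$.

**Proposition IV.3** *(Chain Decomposition):* Let $\eta>0$. If $k$ is large, and $R$ is large given $k$, there are subspaces $\mathcal G'\subseteq\mathcal C_k(N_R)$ and $\mathcal G\subseteq\mathcal P_R$ of codimension at most $\eta N_R$, and a unitary $V:\mathcal G'\to\mathcal G$, such that for $f,g\in\mathcal G'$,
$$|\langle KVf,Vg\rangle-\langle K'f,g\rangle|+|\langle KVf,KVg\rangle-\langle K'f,K'g\rangle|\le\eta\|f\|\|g\|.$$

*Proof:* For each $B$, choose orthogonal projections $Q_B$ with symbol $1_B$. After changing $o(N_R)$ dimensions, their rank is $\lfloor N_R\mathrm{vol}(B)\rfloor$. Identify the ambient space of $\mathcal C_k(N_R)$ with $\bigoplus_B\bigoplus_{t=1}^{L+1}\operatorname{ran}Q_B$, where $B\subseteq\Omega_L$. Let $Z$ map the summand $(B,t)$ into $L^2(\mu)$ by $U^{t-1}$.

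The sets $\kappa^{t-1}B$ with $t\le L$ are disjoint subsets of $\Omega$. The sets $\kappa^LB$ lie outside $\Omega$, and are disjoint because $\kappa$ is injective. By Lemma II.1(a), $Z^*Z-I$ is negligible. So is the restriction of $(I-P_R)Z$ to $\mathcal C_k(N_R)$.

On the summand $(B,t)$ with $t\le L$,
$$KZ-ZK'=U^tX_{B,t},\qquad X_{B,t}=(w\circ F^{t-1}-w^B_t)Q_B.$$
The symbol of $X_{B,t}$ vanishes outside $B$ and is bounded by $\omega/k$. By disjointness, the off-diagonal blocks of $(KZ-ZK')^*(KZ-ZK')$ are negligible. Lemma II.1(b) now gives a subspace $\mathcal G'$ of codimension $o(N_R)$ on which each of
$$Z^*Z-I,\qquad (Z^*Z-I)K',\qquad (I-P_R)Z,\qquad KZ-ZK'$$
has norm at most $2\omega/k$.

Hence $P_RZ|_{\mathcal G'}$ preserves the three forms of Section III up to $C/k$, where $C$ depends only on $\omega$. Let $V$ be the isometry in its polar decomposition, and let $\mathcal G$ be its range. The codimension of $\mathcal G$ is $(\sum_{L>k}L\nu_L+o(1))N_R$. Taking $k$ large finishes the proof. ∎

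### C. Convergence of the Optimal Fraction

**Theorem IV.4** *(Weyl Law):* Under Assumptions III.1 and III.2:

(a) For $0<\epsilon<\epsilon'<1$,
$$\Phi^+(\epsilon)\le\liminf_k\Phi_k(\epsilon'),\qquad \limsup_k\Phi_k(\epsilon)\le\Phi^-(\epsilon').$$

(b) For all but countably many $\epsilon\in(0,1)$, the following limits exist and are equal:
$$\lim_{R\to\infty}\frac{d(\mathcal P_R,\epsilon)}{N_R}=\lim_{k\to\infty}\Phi_k(\epsilon).$$
In particular, their value is determined by $\epsilon$ and the chain law.

(c) $\Phi^-(\epsilon)>0$ for every $\epsilon\in(0,1)$.

*Proof:* (a) Fix a small $\eta$ and apply Proposition IV.3 with $\min(\eta,c_\eta)$. Let $\mathcal S\subseteq\mathcal P_R$ satisfy $\delta(\mathcal S)\le\epsilon$. Apply Lemma IV.2 to $\omega^{-1}P_{\mathcal S}K|_{\mathcal S}$ and $\mathcal S\cap\mathcal G$. We obtain $\mathcal S'\subseteq\mathcal S\cap\mathcal G$ with
$$\dim\mathcal S'\ge\dim\mathcal S-\eta N_R,\qquad\delta(\mathcal S')\le\epsilon+\omega^2\eta.$$
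With $f,g$ ranging over unit vectors of $\mathcal S'$,
$$\delta(\mathcal S')^2=1-\min_f\max_g\frac{|\langle Kf,g\rangle|^2}{\|Kf\|^2}.$$
Therefore $\delta(V^{-1}\mathcal S')^2\le\delta(\mathcal S')^2+C\eta$, which is at most $\epsilon'^2$ for small $\eta$. Thus $\Phi^+(\epsilon)\le\Phi_k(\epsilon')+\eta$ for all large $k$. Letting $\eta\to0$ gives the first inequality. Exchanging the roles of the two pairs gives the second.

(b) The function $\Phi^-$ is nondecreasing, so it has at most countably many discontinuities. By (a), the numbers $\Phi^+(\epsilon)$, $\liminf_k\Phi_k(\epsilon)$ and $\limsup_k\Phi_k(\epsilon)$ all lie between the one-sided limits of $\Phi^-$ at $\epsilon$.

(c) Put $\eta=\epsilon/(2\omega^2)$ and take a chain of length $L\ge1/c_\eta$. Apply Lemma IV.2 to the compression of $K'/\omega$ to $\mathbb C^L$, with $N=L$ and $\mathcal G=\mathbb C^{L-1}$. Since $K'\mathcal G\subseteq\mathbb C^L$, this gives a subspace of dimension at least $L/2$ with $\delta\le\epsilon/2$. By (a),
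$$\Phi^-(\epsilon)\ge\tfrac12\sum_{L\ge1/c_\eta}L\nu_L.$$
The sum is positive by (1), because $s$ never vanishes. ∎

We compare this with multiple principal vector pruning [4]. That method starts from $\mathcal S_0=\mathcal P_R$ and removes, at each step, all principal vectors whose angle violates the tolerance. Equivalently, $\mathcal S_{j+1}$ is the spectral subspace of $P_{\mathcal S_j}P_{K\mathcal S_j}P_{\mathcal S_j}$ for $[1-\epsilon^2,1]$.

**Proposition IV.5** *(Threshold Pruning Keeps a Vanishing Fraction):* For every $\epsilon\in(0,1)$ and fixed $j$, we have $\dim\mathcal S_j/N_R\to s(j+1)$. Hence the output has dimension $o(N_R)$.

*Proof:* Suppose that $P_{\mathcal S_j}$ has symbol $1_B$. The idempotent $E=KP_{\mathcal S_j}K^{-1}$ has range $K\mathcal S_j$ and symbol $1_{\kappa B}$. Its block triangular form gives $\|E-P_{K\mathcal S_j}\|_{\mathrm{HS}}\le\|E-E^*\|_{\mathrm{HS}}$, so $P_{K\mathcal S_j}$ has the same symbol. By Lemma II.1(c), $P_{\mathcal S_{j+1}}$ has symbol $1_{B\cap\kappa B}$.

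By induction, $\mathcal S_j$ corresponds to $\Omega\cap\dots\cap\kappa^j\Omega$, which has volume $s(j+1)$. The output lies in every $\mathcal S_j$. ∎

The maximal invariant subspace, which SSD and P-SSD compute, also lies in every $\mathcal S_j$. It therefore has dimension $o(N_R)$ as well.

## V. Volume-Preserving Systems

Here we suppose that $T$ preserves $\mu$, so all weights equal one. The numbers $\cos\theta_i(\mathcal S)$ are then the singular values of $P_{\mathcal S}K|_{\mathcal S}$. The sum $2\sum_i(1-\cos\theta_i)$ is the least squared Frobenius residual of a unitary model on $\mathcal S$, as fitted in [18].

For an integer $m\ge2$, put $\beta_m=\pi/(2m)$ and consider the trade-off
$$\Psi_m(\mathcal P)=\max_{\mathcal S\subseteq\mathcal P}\Big(\dim\mathcal S-\sum_i\frac{1-\cos\theta_i(\mathcal S)}{1-\cos\beta_m}\Big).$$

**Lemma V.1** *(Optimal Subspaces of Unweighted Chains):*

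(a) An unweighted chain of length $L\ge2m-1$ has a subspace of dimension $L-m+1$ with $m$ principal angles equal to $\beta_m$ and all others zero.

(b) For an orthogonal sum of unweighted chains of lengths $L_j$, we have $\Psi_m=\sum_j(L_j-2m+1)_+$.

*Proof:* Write $\beta=\beta_m$.

(a) Following [12], we join the two ends of the chain gradually. Put $D=L-m+1$ and
$$v_i=\sin(i\beta)e_i+\cos(i\beta)e_{i+D}\quad(1\le i<m),\qquad v_i=e_i\quad(m\le i\le D).$$
These vectors are orthonormal, and $\langle K'v_i,v_j\rangle=0$ unless $j\equiv i+1\pmod D$. The remaining inner products equal $\cos\beta$ for $i<m$ and for $i=D$, and equal one otherwise.

(b) Part (a) gives the lower bound. For the upper bound, let $X$ have orthonormal columns spanning $\mathcal S$, and let $J$ be the compression of $K'$ to the sum of chains. Let $g_t\in[0,1]$ be the norms of the rows of $X$, so that $\dim\mathcal S=\sum g_t^2$. For a suitable unitary $W$,
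$$\sum_i\cos\theta_i=\operatorname{Re}\operatorname{tr}(WX^*JX)\le\sum g_tg_{t+1},$$
where the last sum runs over consecutive sites of each chain. It suffices to show, for one chain, that
$$\sum_{t=1}^{L-1}g_tg_{t+1}-\cos\beta\sum_{t=1}^Lg_t^2\le(1-\cos\beta)(L-2m+1)_+.\tag{2}$$

The quadratic form $\sum g_tg_{t+1}$ has largest eigenvalue $\cos(\pi/(L+1))$. This proves (2) for $L\le2m-1$.

For larger $L$, apply that case to $(g_1,\dots,g_m,\dots,g_1)$ to get
$$\sum_{t<m}g_tg_{t+1}\le\cos\beta\Big(\sum_{t<m}g_t^2+\tfrac12g_m^2\Big).$$
The mirror inequality holds for the last $m$ sites. Each of the remaining $L-2m+1$ edges satisfies
$$g_tg_{t+1}-\tfrac12\cos\beta\,(g_t^2+g_{t+1}^2)\le1-\cos\beta.$$
Adding these inequalities gives (2). ∎

**Theorem V.2** *(Trade-Off for Volume-Preserving Systems):* Suppose that $T$ preserves $\mu$ and that Assumptions III.1 and III.2 hold.

(a) For every $m\ge2$, $\ \lim_R\Psi_m(\mathcal P_R)/N_R=s(2m)$.

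(b) If $m,m'\ge2$ and $\beta_m<\alpha<\beta_{m'}$, then
$$s(2m)+m\big(s(2m-1)-s(2m)\big)\ \le\ \Phi^\pm(\sin\alpha)\ \le\ \frac{1-\cos\beta_{m'}}{\cos\alpha-\cos\beta_{m'}}\,s(2m').$$

*Proof:* (a) Passing to a subspace of codimension $j$ in $\mathcal S$ changes the trace norm of $P_{\mathcal S}K|_{\mathcal S}$ by at most $2j$. Intersecting with $\mathcal G$ or $\mathcal G'$ in Proposition IV.3 therefore gives
$$|\Psi_m(\mathcal P_R)-\Psi_m(\mathcal C_k(N_R))|\le C_m\eta N_R.$$
Now use Lemma V.1(b) and (1).

(b) Theorem IV.4(a) and Lemma V.1(a) give $\Phi^-(\sin\alpha)\ge\sum_{L\ge2m-1}(L-m+1)\nu_L$. By (1), this is the stated lower bound. If $\delta(\mathcal S)\le\sin\alpha$, then
$$(\cos\alpha-\cos\beta_{m'})\dim\mathcal S\le(1-\cos\beta_{m'})\Psi_{m'}(\mathcal P_R),$$
and (a) gives the upper bound. ∎

**Remark V.3** *(What Threshold Pruning Misses):* Threshold pruning deletes one end of each chain. This exposes a new end with the same error, and the process continues until the chain is gone. The subspace in Lemma V.1(a) loses only $m-1$ dimensions, however long the chain is. □

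## VI. Systems That Change Volume

With nonconstant weights, a short chain can support an accurate eigenvector, provided that its amplitude first grows and then decays. This section shows that, among short chains, this is the only mechanism.

**Definition VI.1** *(Height of a Chain):* Put $\psi_t=\sum_{i<t}\log w_i$ for $1\le t\le L$. The *height* of the chain is the largest $H\ge0$ for which there are $r\in\mathbb R$ and sites $t_1\le t_2\le t_3$ such that the value of $\psi_t-rt$ at $t_2$ exceeds its values at $t_1$ and $t_3$ by at least $H$. For $\epsilon>0$, put
$$b(\epsilon)=\nu\{\text{chains of height at least }\log(1/\epsilon)\}.$$

If $H>0$, then necessarily $|r|\le\log\omega$. The rounding in Section IV changes heights by at most one.

**Theorem VI.2** *(Bounds for General Systems):* Under Assumptions III.1 and III.2, there is $C$, depending only on $\omega$, such that for all $\epsilon\in(0,1/4]$ and all integers $\ell\ge\log_2(1/\epsilon)$,
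$$b(\epsilon/C)\ \le\ \Phi^\pm(\epsilon)\ \le\ C\ell^3\big(b(C\ell^2\epsilon)+s(\ell)\big).$$

*Proof:* For the lower bound, take a chain of height $H>0$. Put $g_t=e^{\psi_t-rt}$ and $f=\sum_{t=t_1}^{t_3}g_te_t$. Then
$$K'f-e^rf=w_{t_3}g_{t_3}e_{t_3+1}-e^rg_{t_1}e_{t_1},$$
so $\delta(\operatorname{span}f)\le2\omega^2e^{-H}$. Take one such vector from each chain whose height before rounding is at least $\log(C/\epsilon)$. For large $C$, this gives $\liminf_k\Phi_k(\epsilon/2)\ge b(\epsilon/C)$. Now apply Theorem IV.4(a).

For the upper bound, the same theorem reduces the task to bounding $\dim\mathcal S$ for $\mathcal S\subseteq\mathcal C_k(N)$ with $\delta(\mathcal S)\le2\epsilon$. The compression $A=P_{\mathcal S}K'|_{\mathcal S}$ satisfies
$$\|f\|/(2\omega)\le\|Af\|\le\omega\|f\|,\qquad\|K'f-Af\|\le2\omega\epsilon\|f\|.$$

We compare $A$ with a slowly increasing scalar rate. Put $q=2\ell^2$ and $\rho_t=(4\omega)^{t/\ell^2}$. On sequences $x=(x_t)_{|t|\le q}$ in $\mathcal C_k(N)$, define
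$$\mathcal Lx=\big(x_{-q},\ (K'x_t-\rho_tx_{t+1})_{-q\le t<q},\ x_q\big).$$
The sequences in $\mathcal S$ with $x_{t+1}=Ax_t/\rho_t$ form a space of dimension $\dim\mathcal S$. Along such a sequence, the norm at least doubles at each step with $t\le-\ell^2$, and at least halves at each step with $t\ge\ell^2$. Hence $\|x_{\pm q}\|\le2^{-\ell^2}\|x\|\le\epsilon\|x\|$, and
$$\|\mathcal Lx\|\le3\omega\epsilon\|x\|.\tag{3}$$

The operator $\mathcal L$ is an orthogonal sum of blocks, indexed by a chain and an offset $\sigma$. The variables of a block are $y_i=x_{\sigma+i}(i)$, where $i$ ranges over the interval of sites with $|\sigma+i|\le q$. Its outputs are
$$r_i=w_iy_i-\rho_{\sigma+i}y_{i+1}$$
for consecutive sites of the interval, together with a multiple of $y$ at each endpoint. The moduli of all coefficients are bounded above and below in terms of $\omega$.

Call a block *active* if some nonzero vector in it satisfies (3). No nonzero vector in the sum of the other blocks satisfies (3). Hence $\dim\mathcal S$ is at most the total dimension of the active blocks.

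Consider an active block in a chain of length less than $\ell$. Normalize its vector so that $\max|y_i|=y_j=1$. Every output then has modulus at most $C\ell\epsilon$. Define $g_j=1$ and $g_{i+1}=g_iw_i/\rho_{\sigma+i}$, so that
$$\frac{y_i}{g_i}-\frac{y_{i+1}}{g_{i+1}}=\frac{r_i}{w_ig_i}.$$
Summing from $j$ to either endpoint, and using the output at that endpoint, gives
$$1\le C\ell\epsilon\sum_{i\ge j}g_i^{-1},\qquad 1\le C\ell\epsilon\sum_{i\le j}g_i^{-1}.$$
Thus $g_i\le C\ell^2\epsilon$ at some site on each side of $j$. Since $|i-j|<\ell$, the number $\log g_i$ differs from $\psi_i-\psi_j-(i-j)\log\rho_{\sigma+j}$ by at most $\log(4\omega)$. The chain therefore has height at least $\log(1/(C\ell^2\epsilon))$.

The blocks of a chain of length $L$ have total dimension $(2q+1)L$. We count the short chains of large height, and then all chains of length at least $\ell$. By (1),
$$\dim\mathcal S\le(2q+1)N\big(\ell\,b(C\ell^2\epsilon)+\ell s(\ell)\big).\qquad∎$$

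**Proposition VI.3** *(Quadratic Ceiling):* If $s$ decays exponentially, then $\Phi^+(\epsilon)\le C\epsilon^2\log^7(1/\epsilon)$ for small $\epsilon$.

*Proof:* Consider a chain of height at least $\log(1/\epsilon)$. Depending on the sign of $r$, one of $\psi_{t_1},\psi_{t_3}$ is at most $\psi_{t_2}+\log\epsilon$. Let $(x,\xi)$ be the point at site $t_2$. Then $\kappa^j(x,\xi)\in\Omega$, where $j$ is either the first positive or the first negative time with $|\det dF^j(x)|\le\epsilon^2$.

These two times depend only on $x$. Since $\Omega$ is bounded, each confines $\xi$ to a set of volume at most $C\epsilon^2$. As $\kappa$ preserves volume, $b(\epsilon)\le C\epsilon^2$. Apply Theorem VI.2 with $\ell$ a large multiple of $\log(1/\epsilon)$. ∎

## VII. Sharp Rates for Anosov Systems

Let $T$ be a transitive Anosov diffeomorphism. Let $J^s,J^u$ be the Jacobians of $F$ along its stable and unstable bundles, and let $\Pr$ denote topological pressure for $F$. Define
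$$\varphi=\log J^s-\log J^u,\qquad u=\log w,\qquad p(\lambda)=\Pr(\varphi+\lambda u),$$
$$h=-p(0),\qquad I_r=\{\lambda:p(\lambda)\le r\lambda\},\qquad\gamma=\inf_{r\in\mathbb R}\operatorname{length}(I_r).$$
Geometrically, $\gamma$ is the infimum of the horizontal widths of the chords of the convex curve $p$ through the origin.

**Theorem VII.1** *(Exponential and Power Laws):* Let $T$ be a transitive Anosov diffeomorphism, and let Assumption III.1 hold. Then $h>0$ and $s(\ell)\asymp e^{-h\ell}$, so Assumption III.2 holds. As $\epsilon\to0$:

(a) If $T$ preserves $\mu$, then $\ \Phi^\pm(\epsilon)\asymp\epsilon^{-1}e^{-\pi h/\epsilon}$.

(b) If $|\det dT^j(x)|\ne1$ for some $x$ and $j\ge1$ with $T^jx=x$, then $2\le\gamma<\infty$ and $\ \Phi^\pm(\epsilon)=\epsilon^{\gamma+o(1)}$.

*Proof:* We use the notation and facts of the Appendix.

*Survival.* Under $\kappa$, the annihilator of the unstable bundle is uniformly expanded, and that of the stable bundle is uniformly contracted. So the largest norm of a covector during $L$ steps is comparable to the initial norm of its contracted part plus the final norm of its expanded part. The set $\Omega$ lies between two ball bundles. Hence the covectors over $x$ that remain in $\Omega$ at times $0,\dots,L$ have volume $\asymp\exp S_L\log J^s(x)$. In particular, $s$ decays exponentially.

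Let $M_L(X)$ be the volume of these covectors over $X\subseteq\mathcal M$. By Theorem A.1(a),(b),
$$M_L(B_L(x,\zeta))\asymp e^{S_L\varphi(x)}.\tag{4}$$
Summing with (A.1) gives $s(L+1)\asymp e^{Lp(0)}$. Thus $h>0$.

*Part (a).* By (1), $s$ is convex. For a large fixed $j$, it follows that
$$s(\ell)-s(\ell+1)\ge\big(s(\ell)-s(\ell+j)\big)/j\ge ce^{-h\ell}.$$
Apply Theorem V.2(b) with $\alpha=\arcsin\epsilon$, $m=\lfloor\pi/(2\alpha)\rfloor+1$ and $m'=m-2$. Since $\beta_{m'}-\alpha\ge\alpha/m'$, the factor in the upper bound is $O(m)$. Both bounds therefore have order $me^{-2mh}$, and $2m=\pi/\epsilon+O(1)$.

*Finiteness of $\gamma$ in part (b).* Suppose that all invariant measures give $u$ the same average. The periodic orbit shows that this average is nonzero, and $S_Lu/L$ converges to it uniformly. This contradicts $\int e^{2S_Lu}d\mu=1$.

Hence some $r$ lies strictly between two such averages. By the variational principle, $p(\lambda)-r\lambda\to\infty$ as $|\lambda|\to\infty$, so $\gamma<\infty$. Every $I_r$ is a closed interval with $0$ in its interior, because $p(0)<0$.

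*Reduction to orbit segments.* We claim that
$$b(e^{-H})=e^{-(\gamma+o(1))H}\qquad\text{as }H\to\infty.\tag{5}$$
Given (5), Theorem VI.2 with $\ell=\lceil\log^2(1/\epsilon)\rceil$ gives the power law, and Proposition VI.3 gives $\gamma\ge2$.

To prove (5), define
$$W(i,j,r,H)=M_{i+j}\{x:\ S_i(u-r)(x)\ge H,\ \ S_j(u-r)(F^ix)\le-H\},$$
and put $\ell=\lceil H^2\rceil$. Almost every point counted by $W$ lies on a chain of height at least $H$. By (1),
$$W(i,j,r,H)\le\ell\,b(e^{-H})+\ell s(\ell).\tag{6}$$
Conversely, in a chain shorter than $\ell$, rounding $r$ toward zero to a multiple of $1/\ell$ loses at most one unit of height. Hence
$$b(e^{-H})\le s(\ell)+\sum_{1\le i,j<\ell}\ \ \sum_{r\in\mathbb Z/\ell,\ |r|\le\log\omega}W(i,j,r,H-1).\tag{7}$$
The terms containing $s(\ell)$ decay faster than any exponential in $H$. Fix a small $\eta>0$.

*Upper bound in (5).* For each $r$, choose $\lambda_-\le0\le\lambda_+$ in $I_r\cap\eta\mathbb Z\cap[-\gamma,\gamma]$ with $\lambda_+-\lambda_-\ge\gamma-2\eta$. Only finitely many values of $\lambda_\pm$ occur, so the constants below are uniform in $r$.

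Cover $\mathcal M$ by the sets $B_i(x,\zeta)\cap F^{-i}B_j(y,\zeta)$, with $x\in E_i$ and $y\in E_j$. Each lies in a Bowen ball of length $i+j$ and radius $2\zeta$. By (4), its $M_{i+j}$-measure is at most $Ce^{S_i\varphi(x)+S_j\varphi(y)}$. It contributes to $W$ only if $S_i(u-r)(x)\ge H-C$ and $S_j(u-r)(y)\le-H+C$. Therefore
$$W\le Ce^{-(\lambda_+-\lambda_-)H}\sum_{x\in E_i}e^{S_i(\varphi+\lambda_+(u-r))(x)}\sum_{y\in E_j}e^{S_j(\varphi+\lambda_-(u-r))(y)}.$$
Both sums are bounded, by (A.1) and $p(\lambda_\pm)\le r\lambda_\pm$. Then (7) gives $b(e^{-H})\le C\ell^3e^{-(\gamma-2\eta)H}$.

*Lower bound in (5).* Choose $r$ such that $I_r=[\lambda_-,\lambda_+]$ has length at most $\gamma+\eta$. Then $p(\lambda_\pm)=r\lambda_\pm$. Let $\mu_\pm$ be the equilibrium states of $\varphi+\lambda_\pm u$, and put $v_\pm=\int(u-r)\,d\mu_\pm$. The variational principle gives $0>p(0)\ge-\lambda_\pm v_\pm$, so $v_+>0>v_-$.

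Put $L_\pm=\lceil(1+\eta)H/|v_\pm|\rceil$. By the ergodic theorem, for large $H$ the set
$$X_\pm=\{x:(1+\eta/2)H\le\pm S_{L_\pm}(u-r)(x)\le(1+2\eta)H\}$$
has $\mu_\pm$-measure at least $1/2$. Let $E_\pm$ be a maximal $(L_\pm,5\zeta)$-separated subset of $X_\pm$. Theorem A.1(c) yields
$$\sum_{x\in E_\pm}e^{S_{L_\pm}\varphi(x)}\ge ce^{-|\lambda_\pm|(1+2\eta)H}.$$

For each $(x,y)\in E_+\times E_-$, specification provides an orbit that follows $x$ for $L_+$ steps and, after a fixed gap $L_0$, follows $y$ for $L_-$ steps. The Bowen balls of radius $\zeta$ around these orbits are pairwise disjoint. For large $H$, Theorem A.1(a) places them in the set defining $W(L_+,L_0+L_-,r,H)$. By (4),
$$W(L_+,L_0+L_-,r,H)\ge ce^{-(\gamma+\eta)(1+2\eta)H}.$$
Use (6), and let $\eta\to0$ in both bounds, to obtain (5). ∎

**Remark VII.2** *(The Remaining Case):* If no periodic orbit changes volume, Livšic's theorem [20] makes $u$ a continuous coboundary, so heights are bounded. Theorem VI.2 with $\ell=\lfloor c\epsilon^{-1/2}\rfloor$ then gives $\Phi^+(\epsilon)\le e^{-c'/\sqrt\epsilon}$ for small $\epsilon$. Thus a transitive Anosov system obeys a power law exactly when some periodic orbit changes volume. □

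## VIII. Examples

We evaluate the results on three systems, using trigonometric dictionaries.

**Example VIII.1** *(Cat Map):* Let $T(x_1,x_2)=(2x_1+x_2,\,x_1+x_2)$ on the torus. The expansion rate and the topological entropy both equal $\log\frac{3+\sqrt5}2$, so $h$ has this value too. By Theorem VII.1(a), the optimal fraction has order $\epsilon^{-1}e^{-\pi h/\epsilon}$, with $\pi h\approx3.02$. □

**Example VIII.2** *(Integrable Shear):* Let $T(x_1,x_2)=(x_1+x_2,\,x_2)$. After $j$ steps, the frequency $(\xi_1,\xi_2)$ becomes $(\xi_1,\xi_2+j\xi_1)$, so $s(\ell)\asymp1/\ell$. Theorem V.2(b), with $m=\lfloor\pi/(2\alpha)\rfloor+1$ and $m'=\lfloor m/2\rfloor$, gives $\Phi^\pm(\epsilon)\asymp\epsilon$. □

**Example VIII.3** *(Sources and Sinks on the Circle):* Let $T$ be an orientation-preserving circle diffeomorphism that has fixed points, all of them hyperbolic. Apart from a bounded number of steps, $|\xi|$ first decays and then grows geometrically along almost every orbit. A segment of length $\ell$ in $\Omega$ therefore contains a point with $|\xi|\le Ce^{-c\ell}$. Hence $s$ decays exponentially.

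Along a chain, $\psi_t=-\frac12\log|\xi_t|+\text{const}$, and $|\xi_t|$ is bounded below at both ends. Take $x$ in a fundamental interval of $T$ and $0<|\xi|\le c\epsilon^2$. These points lie on distinct chains of height at least $\log(1/\epsilon)$, so $b(\epsilon)\ge c\epsilon^2$. Consequently, for small $\epsilon$,
$$c\epsilon^2\le\Phi^\pm(\epsilon)\le C\epsilon^2\log^7(1/\epsilon).$$
This shows that the exponent in Proposition VI.3 is optimal. □

## IX. Conclusions

For smooth invertible systems on closed manifolds, with Fourier-type dictionaries and escaping wave packets, we have shown that the best output of pruning obeys a Weyl law. For transitive Anosov systems, the retained fraction is exponentially small in $1/\epsilon$ when the volume is preserved, and a power of $\epsilon$ when some periodic orbit changes volume.

The results concern dimension and one-step error, and they do not assert that an optimal subspace contains the state. They also do not cover monomials sampled on a box that is not invariant, as in the simulations of [1]. That setting remains open, as do rates of convergence in $R$, a closed form for the limit at every tolerance, and efficient parallel algorithms that attain it.

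## Appendix: Properties of Anosov Systems

We collect the classical facts used in Section VII. Write $S_L\phi=\sum_{j<L}\phi\circ F^j$. The Bowen ball $B_L(x,\zeta)$ consists of the points whose first $L$ iterates stay within $\zeta$ of those of $x$. A set is $(L,\zeta)$-separated if none of its points lies in the Bowen ball of another. By the variational principle, $\Pr(\phi)$ is the supremum, over invariant probability measures, of the entropy plus the integral of $\phi$.

**Theorem A.1** *(Standard Estimates [19], [20, Chs. 18–20]):* Let $F$ be a smooth transitive Anosov diffeomorphism of a closed connected manifold. Then $J^s$ and $J^u$ are Hölder continuous. For Hölder $\phi$ and all small $\zeta>0$, the following hold uniformly in $x$ and $L$.

(a) The oscillation of $S_L\phi$ on $B_L(x,\zeta)$ is bounded.

(b) $\mu(B_L(x,\zeta))\asymp\exp(-S_L\log J^u(x))$.

(c) An ergodic measure $\mu_\phi$ attains $\Pr(\phi)$, and $\mu_\phi(B_L(x,\zeta))\asymp\exp(S_L\phi(x)-L\Pr(\phi))$.

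(d) (Specification.) There is $L_0$ such that $B_L(x,\zeta)\cap F^{-L-L_0}B_{L'}(y,\zeta)\neq\emptyset$ for all $x,y,L,L'$.

Let $E_L$ be a maximal $(L,\zeta)$-separated set. Its Bowen balls of radius $\zeta$ cover $\mathcal M$, and those of radius $\zeta/2$ are disjoint. Hence (c) gives
$$\sum_{x\in E_L}e^{S_L\phi(x)}\asymp e^{L\Pr(\phi)}.\tag{A.1}$$
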